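# Stage–Memory Trade-offs for Near-Optimal Arm Identification With Strongly-Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sridhar and Devadas find a near-optimal arm among $K$ arms while a strongly-adaptive adversary corrupts part of every batch of samples. Their algorithm runs for $O(\log K)$ stages and remembers a constant fraction of the arms. We determine the cost of remembering less. Suppose that in each stage the adversary controls arms holding a fixed fraction $\alpha<1/2$ of the samples, and that the means have inverse-polynomial gaps which uncorrupted estimates resolve. The algorithm carries $s$ bits between stages, where $C\log K\le s\le K$ for a large constant $C$. Fix $\rho\in[\alpha,1)$ and let $j=\lfloor\rho/\alpha\rfloor$. Up to factors polylogarithmic in $K$, a deterministic algorithm needs**

$$\min\left\{K^{1/(\lfloor j/2\rfloor+1)},\ (K/s)^{1/\lceil j/2\rceil}\right\}$$

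**stages to return an arm of rank at most $\rho K+1$. This many suffice if a stage may sample any subset of the arms. For non-integer $\rho/\alpha$, we extend both bounds to randomized algorithms with a free random seed, at every confidence level. We also consider fixed elimination schedules that use only the ordering of the current stage. For these, the rank fraction $(1-\sqrt{1-4\alpha})/2$ obtained by Sridhar and Devadas is exactly optimal when $\alpha\le1/4$, and no fraction below $1$ is attainable when $\alpha>1/4$.**

***Index Terms*—Multi-armed bandits, best arm identification, strongly-adaptive adversaries, memory lower bounds, reverse hypercontractivity.**

## I. Introduction

In best arm identification, an algorithm samples $K$ unknown reward distributions and selects one with a high mean. A distributed implementation works in stages. A coordinator assigns a batch of samples to servers, collects the results, and decides what to sample next. Each stage costs a round of communication, and whatever the coordinator needs later must be stored or passed on.

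Sridhar and Devadas [1] study this problem against a *strongly-adaptive* adversary, which sees each batch and then rewrites an $\epsilon$ fraction of it. Let $\epsilon_0$ be the breaking point of a robust mean estimator, and let $\epsilon_1=\epsilon/\epsilon_0\le1/4$. Their Algorithm 3 returns an arm of rank about $\frac12(1-\sqrt{1-4\epsilon_1})K$, even if the adversary sees its randomness. The set in contention at least halves in each stage, up to rounding, so the algorithm takes $O(\log K)$ stages. It stores $\Theta(K)$ arms together with their estimates.

We ask whether this memory is necessary. Without corruption, one stage and $\lceil\log_2K\rceil$ stored bits find the best arm. We show that any constant rate of corruption changes this. A deterministic algorithm with polylogarithmically many stages then needs $K/\operatorname{polylog}K$ bits, even to avoid the worst one percent of the arms, and however many samples it takes.

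More generally, we find the optimal number of stages for each memory size $s$, under the assumptions of Section II. It changes whenever the target rank fraction $\rho$ crosses a multiple of the corrupted fraction $\alpha$. For deterministic algorithms and inverse-polynomial gaps, the first four cases are as follows.

| Rank fraction | Stages, up to polylogarithmic factors |
|---|---|
| $\alpha\le\rho<2\alpha$ | $K/s$ |
| $2\alpha\le\rho<3\alpha$ | $\min\{K^{1/2},\,K/s\}$ |
| $3\alpha\le\rho<4\alpha$ | $(K/s)^{1/2}$ |
| $4\alpha\le\rho<5\alpha$ | $\min\{K^{1/3},\,(K/s)^{1/2}\}$ |

For $\alpha=\epsilon_1<1/4$, the guarantee of [1] lies in the first row. The product of its stage count and its memory is therefore optimal up to polylogarithmic factors.

### A. Related Work

*a) Corrupted rewards:* Altschuler et al. [2] and Mukherjee et al. [3] contaminate each pull with a fixed probability. Zhong et al. [4] bound the total magnitude of corruptions, which are chosen before the pull is known. Dang and Huang [5] study maximum selection with a fixed set of corrupted elements. The adversary of [1] instead chooses new arms in each stage, after seeing the allocation. We know of no earlier memory lower bound in that model.

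*b) Bounded memory:* The closest resource model is that of Huang et al. [6], who limit both the batches and the bits kept between them. They show that few batches and little memory are incompatible with near-minimax regret in uncorrupted bandits; see also [7]. Memory bounds are also known for streaming exploration [8] and for lookahead identification in adversarial bandits [9]. The argument of [6] counts the bits that must cross batch boundaries. In our problem the task is trivial without corruption, and the optimal trade-off is in general not a function of that count.

*c) Techniques:* With little memory, a large stage behaves like an approximate count of the good arms. This view is in the spirit of the link between bounded communication and statistical queries [10]. Chakrabarti and Stoeckl [11] study the cost of determinism in finding a marked element from exact linear queries. Steering an algorithm into a likely outcome by a few changes is the idea behind concentration-based attacks [12]. We do the steering with reverse hypercontractivity [13], applied to small sets as in [14]. Our addition is a hierarchy of sampling scales on which the adversary's lies accumulate, together with algorithms that match it.

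### B. Paper Overview

Section II defines the model. Section III proves the lower bound, and Section IV gives matching algorithms. Section V finds the optimal rank for fixed elimination schedules. Section VI concludes. The lemmas are proved in the appendices.

## II. Model and Preliminaries

### A. Stages and Memory

There are $K$ arms with distinct means $\mu_i\in[0,1]$, and the best arm has rank $1$. Fix $0<\alpha<1/2$. An algorithm has a state of $s\ge\log_2K$ bits and runs for at most $R\ge1$ stages. Stage $t$ proceeds as follows.

1) From its state, the algorithm chooses a probability vector $w^t$. The *weight* $w^t_i$ is the fraction of the batch assigned to arm $i$.
2) The adversary knows the instance, the algorithm and all past and present weights. It selects arms of total weight at most $\alpha$ and gives them arbitrary *reports* in $[0,1]$. Every other arm of positive weight gives an honest report of its mean.
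3) The algorithm reads the reports and overwrites its state. Computation and working space within the stage are unlimited.

The final state names the returned arm. The stage number and a read-only random seed, which holds all the algorithm's coins, are free. The instance is fixed before the seed is drawn. We consider both adversaries that see the seed and adversaries that do not.

Fix $\rho\in[\alpha,1)$. The algorithm *fails* if its output has rank greater than $\lfloor\rho K\rfloor+1$. Throughout,

$$j=\lfloor\rho/\alpha\rfloor,\qquad a=\lfloor j/2\rfloor+1,\qquad b=\lceil j/2\rceil .$$

Implicit constants depend only on $\alpha$ and $\rho$.

### B. Assumptions

We use the assumptions of [1], with a smaller constant in the second.

1) **Minimum gap:** Any two means differ by at least a known $\Delta\le1/(2K)$.
2) **Accurate estimates:** Honest reports are within $\Delta/16$ of the means.
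3) **Known corruption level:** The algorithm knows $\alpha$.

Our lower bounds hold even when honest reports are exact.

### C. Relation to Sample-Level Corruption

Suppose first that the arms are noiseless. In a batch of $n$ samples, rewriting every sample from arms of total weight at most $\epsilon$ changes at most $\lfloor\epsilon n\rfloor$ samples. Our lower bounds therefore apply to the adversary of [1], with $\alpha=\epsilon$, whatever the batch sizes. Our algorithms need only one sample per sampled arm, so for noiseless arms they too apply with $\alpha=\epsilon$.

For noisy arms, let the reports be the outputs of a robust estimator of accuracy $\Delta/16$ and breaking point $\epsilon_0$. The fully corrupted arms have total weight at most $\epsilon_1$. Our algorithms then apply with $\alpha=\epsilon_1$, on the event that every estimator call succeeds. Up to rounding, this is also the setting of [1] for algorithms that see only the estimates.

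We drop two conventions of [1]: that each stage eliminates an arm, and that every arm in contention can be eliminated in each stage. This only strengthens the lower bound. The algorithms of Section IV use the extra freedom, since they sample one block of arms at a time.

## III. Impossibility Results

Define

$$\Phi=sR^{b}+R^{a}\log_2(2R).$$

**Theorem 1.** *There is a constant $C=C(\alpha,\rho)$ such that the following holds whenever $K\ge C\Phi$. For every algorithm with $R$ stages and $s$ bits:*

1) *some instance and some adversary that sees the seed make it fail with probability at least $\exp(-C\Phi)$;*
2) *some instance and some adversary that does not see the seed make it fail with probability at least $\exp(-C\Phi\log K)$.*

*The instances have minimum gap $1/(2K)$ and exact honest reports. In particular, a deterministic algorithm that never fails must have $C\Phi>K$.*

The idea is as follows. If a stage is spread over many more than $s$ arms, the adversary can steer the algorithm into a prescribed state. To do so it needs only that the true density of good arms be within $\alpha$ of the density it displays. Moreover, all the stages at one scale together cover a negligible part of a stage whose scale is much more than $R$ times larger. The true density can therefore fall by almost $2\alpha$ each time the scale shrinks by a factor of order $R$. Two interleaved chains of scales, starting at $\log R$ and at $s$, give the two terms of $\Phi$.

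### A. Levels

Since $\rho<\min\{1,(j+1)\alpha\}$, we can fix $\beta<\alpha$ such that $\pi=(j+1)\beta$ lies in $(\rho,1)$. Put

$$\eta=\frac{\alpha-\beta}{4},\qquad \theta=\left(\frac{2^{-s}}{8R}\right)^{2/\eta},\qquad \Lambda=\frac{j(R+1)}{\eta}.$$

Define the scales

$$T_0=\frac{\ln(8R)}{\eta^2},\qquad T_1=\frac{\ln(2/\theta)}{\eta^2},\qquad T_2=\max\{T_1,\Lambda T_0\},$$

and $T_{k+2}=\Lambda T_k$ for $k\ge1$. This sequence is nondecreasing, $T_0\ge1$, and $T_{k+2}\ge\Lambda T_k$ for all $k\ge0$.

Let $M=(R+1)T_j$. Because $R\le K\le2^s$, we have $T_1=O(s)$. If $j=2k+1$, then $M=O(sR^{k+1})$. If $j=2k$, then $M=O(sR^k+R^{k+1}\log(2R))$. In both cases

$$M=O(\Phi).\tag{1}$$

The *level* of a weight $w\in[0,1]$ is

$$\ell(w)=\#\{k\in\{0,\dots,j\}: w<1/T_k\}.$$

An arm of level $\ell\ge1$ has weight less than $1/T_{\ell-1}$. For $k\le j$, an arm of level at most $k$ has weight at least $1/T_k$, so a stage has at most $T_k$ such arms.

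We identify $x\in\{0,1\}^K$ with the instance $\mu_i=(Kx_i+i)/(2K)$. Every arm with $x_i=1$ outranks every arm with $x_i=0$. To *show* $z\in\{0,1\}^K$ is to give the reports $(Kz_i+i)/(2K)$. On instance $x$ and under weights $w$, the adversary may show $z$ if

$$d_w(x,z):=\sum_{i:\,x_i\ne z_i}w_i\le\alpha .$$

We generate the instance and the lies from one hidden vector. Let $\Omega=\{1,\dots,j+2\}$. Let $\nu$ give mass $\beta$ to each of $1,\dots,j+1$, and mass $1-\pi$ to $j+2$. For $u\in\Omega^K$, $L\in\{0,\dots,j+1\}^K$ and weights $w$, define

$$x(u,L)_i=\mathbf 1[u_i\le L_i],\qquad z(u,w)_i=\mathbf 1[u_i\le\ell(w_i)-1].$$

A *noisy copy* of $u$ is obtained by resampling each coordinate from $\nu$, independently with probability $\eta$.

### B. A Reference Execution

Fix the seed, and pad the algorithm to exactly $R$ stages. We define an execution that does not depend on the instance.

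Let $\sigma_0$ be the initial state. The state $\sigma_{t-1}$ determines weights $w^t$. For each $u\in\Omega^K$, showing $z(u,w^t)$ leads to some next state. Let $\sigma_t$ be a most likely next state when $u\sim\nu^K$, and let $A_t$ be the set of $u$ leading to it. Then

$$\nu^K(A_t)\ge2^{-s}.\tag{2}$$

Let $i^*$ be the arm named by $\sigma_R$, and let $w^{R+1}$ put all its weight on $i^*$. Set

$$L_i=\min_{1\le t\le R+1}\ell(w^t_i).$$

Then $L_{i^*}=0$, and

$$\#\{i:L_i\le k\}\le(R+1)T_k\qquad(0\le k\le j).\tag{3}$$

In particular, $L_i=j+1$ for all but at most $M$ arms.

The next lemma says that many instances are compatible with this execution, although they contain many arms better than $i^*$.

**Lemma 1.** *If $K\ge C\Phi$ for a large enough $C$, there is a set $G\subseteq\Omega^K$ with $\nu^K(G)\ge1/2$ such that, for every $u\in G$ and $x=x(u,L)$:*

1) *$x$ has more than $\rho K$ ones, and $x_{i^*}=0$;*
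2) *for each $t\le R$, with probability at least $\theta/2$, a noisy copy $u'$ of $u$ satisfies both $u'\in A_t$ and $d_{w^t}(x,z(u',w^t))\le\alpha$.*

Appendix A contains the proof.

*Proof of Theorem 1.* **Part 1.** Fix the seed. Call $x$ *losing* if some adversary makes the algorithm fail on $x$.

For $u\in G$, the instance $x(u,L)$ is losing. Indeed, in stage $t$ the adversary shows $z(u',w^t)$ for some $u'$ that satisfies part 2 of Lemma 1. By induction the states are $\sigma_1,\dots,\sigma_R$. The output is then $i^*$, and more than $\rho K$ arms are better.

Let $P_L$ be the law of $x(U,L)$ for $U\sim\nu^K$. Its coordinates are independent with means $\beta L_i\le\pi$, and it gives the losing instances mass at least $1/2$. Let $P_*$ have independent coordinates of mean $\pi$. The two laws differ in at most $M$ coordinates, and in each of them the likelihood ratio is at most $1/(1-\pi)$. Hence the losing instances have $P_*$-mass at least $\frac12(1-\pi)^M$.

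The law $P_*$ does not depend on the seed. By averaging, some fixed instance is losing with probability at least $\frac12(1-\pi)^M$ over the seed. Part 1 follows from (1).

**Part 2.** For a pair $(u,\hat L)$, take the instance $x(u,\hat L)$ and the following adversary. On seeing weights $w$, it draws a fresh noisy copy $u'$ of $u$. It shows $z(u',w)$ if this is allowed, and otherwise corrupts nothing. This strategy does not use the seed.

Draw $u\sim\nu^K$. Independently, draw $\hat L$ uniformly from the vectors with at most $M$ entries different from $j+1$. There are at most $(1+(j+1)K)^M$ such vectors.

Fix any seed, and condition on $\hat L=L$ and $u\in G$. The noisy copies are independent given $u$. By Lemma 1, the algorithm follows the reference execution, and hence fails, with probability at least $(\theta/2)^R$. The overall failure probability is therefore at least

$$\tfrac12\,(1+(j+1)K)^{-M}\,(\theta/2)^R .$$

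We have $R\ln(2/\theta)=O(Rs)=O(\Phi)$, so by (1) this is at least $\exp(-O(\Phi\log K))$. Averaging over the seed and fixing the best pair $(u,\hat L)$ proves part 2. ∎

If $R$ is polylogarithmic in $K$, the inequality $C\Phi>K$ forces $s\ge K/\operatorname{polylog}K$. This holds for every fixed $\rho<1$, as claimed in the introduction.

## IV. Algorithms With Bounded Memory

Let $\gamma=\Delta/8$. Our algorithms round every report to the nearest multiple of $\gamma$. An honest report is then within $\gamma$ of its mean. A report or an arm index occupies $O(\log(1/\Delta))$ bits.

A *uniform stage on $S$* gives equal weight to the arms of $S$, so at most $\alpha|S|$ of them are corrupted. An arm sampled alone cannot be corrupted.

For a set $B$ of arms and $p\in[0,1)$, let $v_p(B)$ be the $(\lfloor p|B|\rfloor+1)$-th largest mean in $B$. Thus $v_p(B)\ge v$ exactly when more than $p|B|$ arms of $B$ have mean at least $v$. By averaging, every partition of $B$ has a part $B'$ with

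$$v_p(B')\ge v_p(B).\tag{4}$$

### A. Two Subroutines

The first subroutine moves to a smaller block, at a cost of $2\alpha$ in the quantile.

**Lemma 2.** *Let $2\alpha\le p<1$. Partition $B$ and run one uniform stage on each part. Score a part of size $n$ by its $(\lfloor(p-\alpha)n\rfloor+1)$-th largest report. Then a part $B'$ with the highest score satisfies $v_{p-2\alpha}(B')\ge v_p(B)$.*

The second searches a block that fits in memory.

**Lemma 3.** *Given an interval $B$ of arm indices, a deterministic procedure returns an arm with mean at least $v_\alpha(B)$. It uses $O(\log^2(1/\Delta))$ stages and $|B|+O(\log(1/\Delta))$ bits.*

These lemmas are proved in Appendices B and C.

### B. A Descent Algorithm

**Algorithm 1: Descent**

**Input:** A depth $D\ge0$, a branching factor $h\ge1$ and a quantile $p$.
**Output:** An arm.

1) Set $B=\{1,\dots,K\}$.
2) Repeat $D$ times:
   a) Split $B$ into at most $h$ intervals, each of size at most $\lceil|B|/h\rceil$.
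   b) Replace $B$ by the interval selected in Lemma 2, and replace $p$ by $p-2\alpha$.
3) Split $B$ once more in the same way, and take one candidate from each interval. If the interval has a single arm, that arm is the candidate. Otherwise use Lemma 3.
4) Sample each candidate alone as it is produced. Return the one with the highest report.

**Theorem 2.** *There is a constant $C$ such that, for $s\ge C\log(1/\Delta)$, a deterministic algorithm with $s$ bits returns an arm of rank at most $\lfloor j\alpha K\rfloor+1$ against every adversary, using*

$$O\!\left(\min\left\{K^{1/a},\ \lceil K/s\rceil^{1/b}\log^2(1/\Delta)\right\}\right)$$

*stages.*

*Proof.* Apart from the calls to Lemma 3, Algorithm 1 stores a constant number of indices, counters and reports. The intervals in step 3 have size at most $\lceil K/h^{D+1}\rceil$. Since $2\gamma<\Delta$, step 4 returns the candidate with the highest mean. We use the better of two parameter settings.

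*First setting.* Take $D=a-1$, $h=\lceil K^{1/a}\rceil$ and $p=2D\alpha\le j\alpha$. By Lemma 2, the block reached in step 3 satisfies

$$v_0(B)\ge v_p(\{1,\dots,K\})\ge v_{j\alpha}(\{1,\dots,K\}).$$

All intervals in step 3 are single arms, so the output has mean $v_0(B)$. This takes at most $ah$ stages.

*Second setting.* Let $m=\lfloor s/2\rfloor$. Take $D=b-1$, $h=\lceil(K/m)^{1/b}\rceil$ and $p=(2b-1)\alpha\le j\alpha$. By Lemma 2, the block reached in step 3 satisfies

$$v_\alpha(B)\ge v_{j\alpha}(\{1,\dots,K\}).$$

By (4) and Lemma 3, some candidate has mean at least $v_\alpha(B)$. Each interval in step 3 has at most $m$ arms, so $s$ bits suffice. This takes $O(h\log^2(1/\Delta))$ stages.

In both settings the output has mean at least $v_{j\alpha}(\{1,\dots,K\})$, which is the claimed rank bound. ∎

Theorems 1 and 2 together give the trade-off.

**Corollary 1.** *Let $\Delta=K^{-\Theta(1)}$ with $\Delta\le1/(2K)$, let $s\ge C\log(1/\Delta)$, and let $0\le\delta\le1/2$. If $\delta>0$, assume that $\rho/\alpha$ is not an integer. Put $N=\min\{K,\log_2(1/\delta)\}$, with $N=K$ when $\delta=0$. Up to factors polylogarithmic in $K$, the least number of stages needed for failure probability at most $\delta$ is*

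$$\min\left\{N^{1/a},\ \lceil N/s\rceil^{1/b}\right\}.$$

*This holds whether or not the adversary sees the seed. For $\delta=0$, a deterministic algorithm attains the bound.*

*Proof.* We start with the lower bound, and may assume $R\le K$. By Theorem 1, either $K<C\Phi$ or $\exp(-C\Phi\log K)\le\delta$. In both cases $\Phi=\Omega(N/\log K)$. Hence either $R^a\log_2(2R)$ or $sR^b$ is $\Omega(N/\log K)$. Together with $R\ge1$, this gives the lower bound.

For $\delta=0$, the upper bound is Theorem 2. For $\delta>0$, let

$$N'=\min\left\{K,\left\lceil\frac{\ln(1/\delta)}{2(\rho-j\alpha)^2}\right\rceil\right\}=\Theta(N).$$

Read a uniformly random set of $N'$ arms from the seed, and apply Theorem 2 to it. The output is acceptable if the set contains more than $j\alpha N'$ of the best $\lfloor\rho K\rfloor+1$ arms. This is certain if $N'=K$. Otherwise, by Hoeffding's inequality for sampling without replacement [15], it fails with probability at most $\exp(-2(\rho-j\alpha)^2N')\le\delta$. ∎

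## V. Fixed Elimination Schedules

We have shown that a fast deterministic algorithm needs about as much memory as a list of surviving arms. Algorithm 3 of [1] also remembers earlier estimates, in order to detect distribution shifts. We now ask what the list alone can achieve.

A *fixed schedule* is a sequence $K=n_1>n_2>\dots>n_{R+1}=1$. Stage $t$ is a uniform stage on the $n_t$ survivors, and it keeps the $n_{t+1}$ arms with the highest reports in that stage. Median Elimination [16] and Sequential Halving [17] have this form.

For $\alpha\le1/4$, let

$$\kappa=\frac{1-\sqrt{1-4\alpha}}{2},\qquad\text{so that}\qquad\kappa(1-\kappa)=\alpha .$$

When $\alpha=\epsilon_1$, this is the rank fraction $(1+\lambda)\epsilon_1$ of [1, Theorem 3].

**Theorem 3.** *Fixed schedules satisfy the following.*

1) *If $\alpha\le1/4$, some fixed schedule always returns an arm of rank at most $\lfloor\kappa K\rfloor+1$.*
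2) *Suppose that $\alpha\le1/4$ and $\rho<\kappa$, or that $\alpha>1/4$ and $\rho<1$. For all large $K$, every fixed schedule can be forced to fail.*

*Proof.* Consider a stage that goes from $n$ arms to $m$ arms. Let $g$ be the number of good arms before the stage and $g'$ the number after it, and let $f=\lfloor\alpha n\rfloor$.

**Part 1.** Call the best $\lfloor\kappa K\rfloor+1$ arms good. Take $m=\lfloor\kappa n\rfloor+1$ for $n\ge3$, and $m=1$ for $n=2$. We maintain the invariant $g>\kappa n$.

If $n=2$, nothing can be corrupted and a good arm is kept. If $n\ge3$, the invariant gives $g\ge m$. Either every uncorrupted good arm is kept, or every uncorrupted arm that is kept is good. In both cases $g'\ge m-\alpha n$. This exceeds $\kappa m$, because $(1-\kappa)m>(1-\kappa)\kappa n=\alpha n$. The last survivor is therefore good.

**Part 2.** Take any instance with means in $(0,1)$ and exact honest reports. Call the best $\lfloor\rho K\rfloor+1$ arms good and the others bad. If $m\le g$, the adversary gives the report $1$ to as many bad arms as it can. If $m>g$, it gives the report $0$ to as many good arms as it can. In both cases

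$$g'=\max\{0,\ \min(g,m)-f,\ m-(n-g)\}.\tag{5}$$

Fix $\rho'\in(\rho,1)$, with $\rho'<\kappa$ if $\alpha\le1/4$. The function $\varphi-1+\alpha/\varphi$ is positive on $(0,\rho']$ and tends to infinity at $0$. It is therefore at least $2c$ on this interval, for some $c\in(0,1]$. Put

$$n_0=\frac1{\alpha c},\qquad \xi=\min\left\{1,\frac{\ln(1+c)}{\ln(1/\alpha)}\right\}.$$

Write $\varphi=g/n$ and $\varphi'=g'/m$. We claim that if $\varphi\le\rho'$, $n\ge n_0$ and $g'>0$, then

$$1-\varphi'\ge(1-\varphi)(n/m)^{\xi}.\tag{6}$$

If the third term attains the maximum in (5), then $1-\varphi'=(1-\varphi)n/m$, and (6) holds. Otherwise $g'=\min(g,m)-f>0$, so both $g$ and $m$ exceed $\alpha n$. Then

$$\varphi'\le1-\frac fg\le1-\frac{\alpha}{\varphi}+\frac1{\alpha n}\le\varphi-c .$$

Hence $1-\varphi'\ge(1+c)(1-\varphi)$. Since $(n/m)^\xi\le\alpha^{-\xi}\le1+c$, (6) holds again.

For large $K$, the initial fraction of good arms is at most $\rho'$, and (6) preserves this. Suppose a good arm is still present when the number of survivors first drops below $n_0$. Multiplying the inequalities (6) gives $1\ge(1-\rho')(K/n_0)^\xi$, which is false for large $K$. So all good arms are eliminated. ∎

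The distribution-shift test is thus not needed to reach the rank fraction of [1]. Among fixed schedules, neither that fraction nor the threshold $1/4$ can be improved. At the threshold, the optimal fraction jumps from $1/2$ to $1$.

## VI. Discussion and Conclusions

*a) Future Work:* Our trade-off is tight up to polylogarithmic factors, and we have not determined those factors. The randomized upper bound reads its subset of arms from a free seed, and charging the seed to memory may change the answer. The matching algorithms also sample one block at a time. We leave open the trade-off for algorithms that must sample every arm in contention in every stage.

*b) Contributions:* For a fixed $\alpha<1/2$, a fixed rank fraction $\rho\ge\alpha$ and inverse-polynomial gaps, we determined the stage complexity of near-optimal arm identification as a function of memory, up to polylogarithmic factors. The exponent is a step function of $\rho/\alpha$. In particular, the near-linear memory used in [1] is unavoidable for deterministic algorithms with polylogarithmically many stages. We also showed that the rank fraction of [1] is exactly optimal for fixed elimination schedules.

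## References

[1] M. Sridhar and S. Devadas, "Robust near-optimal arm identification with strongly-adaptive adversaries."

[2] J. Altschuler, V.-E. Brunel, and A. Malek, "Best arm identification for contaminated bandits," *JMLR*, vol. 20, 2019.

[3] A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das, "Mean-based best arm identification in stochastic bandits under reward contamination," in *NeurIPS*, 2021.

[4] Z. Zhong, W. C. Cheung, and V. Tan, "Probabilistic sequential shrinking: A best arm identification algorithm for stochastic bandits with corruptions," in *ICML*, 2021.

[5] T. Dang and Z. Huang, "Robust max selection," arXiv:2409.06014, 2024.

[6] R. Huang, Z. Lyu, X. Zhu, and Z. Huang, "Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits," arXiv:2603.13742, 2026.

[7] Z. Lyu and Z. Huang, "Memory–batch tradeoffs in Lipschitz bandits," arXiv:2608.07922, 2026.

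[8] S. Assadi and C. Wang, "The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits," arXiv:2309.03145, 2023.

[9] N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto, "Lookahead identification in adversarial bandits: Accuracy and memory bounds," arXiv:2603.00803, 2026.

[10] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," in *COLT*, 2016.

[11] A. Chakrabarti and M. Stoeckl, "The element extraction problem and the cost of determinism and limited adaptivity in linear queries," arXiv:2107.05810, 2021.

[12] S. Mahloujifar, D. Diochnos, and M. Mahmoody, "The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure," in *AAAI*, 2019.

[13] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013; arXiv:1108.1210.

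[14] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

[17] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *ICML*, 2013.

## Appendix A: Proof of Lemma 1

We use two published inequalities.

**Hoeffding's inequality [15].** Let $X_i\in[0,w_i]$ be independent. Their sum exceeds its mean by more than $y>0$ with probability at most $\exp(-2y^2/\sum_iw_i^2)$. The same bound holds for the lower tail.

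**Reverse hypercontractivity [13, Corollary 1.11].** On a finite product probability space, let $\mathcal N_\eta F(u)$ be the expectation of $F$ after each coordinate of $u$ is resampled independently with probability $\eta$. Write $\|F\|_p=(\mathbb EF^p)^{1/p}$. If $F>0$, $q<p<1$ and $(1-q)/(1-p)\le1/(1-\eta)$, then $\|\mathcal N_\eta F\|_q\ge\|F\|_p$.

*Proof.* Let $U\sim\nu^K$ and $X=x(U,L)$. We define $G$ by three conditions.

**Step 1: Many arms are good.** By (1), a large enough $C$ ensures $M\le(\pi-\rho)K/2$. Then

$$\mathbb E\sum_iX_i\ge\pi(K-M)\ge\rho K+(\pi-\rho)K/2 .$$

By Hoeffding's inequality, $X$ has at most $\rho K$ ones with probability at most $\exp(-(\pi-\rho)^2K/2)$. This is at most $1/4$ for large $C$. Also $X_{i^*}=0$ always, since $L_{i^*}=0$.

**Step 2: The lies are affordable.** Fix $t\le R$, and write $w=w^t$ and $\ell_i=\ell(w_i)$. The bits $X_i$ and $z(U,w)_i$ differ with probability

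$$\beta\,\bigl|L_i-\max\{\ell_i-1,0\}\bigr| .$$

Since $L_i\le\ell_i$, this is at most $\beta$ unless $L_i\le\ell_i-3$. By (3), the arms with $L_i\le\ell_i-3$ have total weight at most

$$\sum_{\ell=3}^{j+1}\frac{(R+1)T_{\ell-3}}{T_{\ell-1}}\le\frac{j(R+1)}{\Lambda}=\eta .$$

Hence $D_t=d_w(X,z(U,w))$ has mean at most $\beta+\eta$.

The variable $D_t$ is a sum of independent terms in $[0,w_i]$. Arms of level $0$ contribute nothing, since both of their bits are $0$. The other arms have weight below $1/T_0$, so their squared weights sum to at most $1/T_0$. Therefore

$$\Pr[D_t>\beta+2\eta]\le e^{-2\eta^2T_0}\le\frac1{8R}.$$

**Step 3: The reference state is reachable.** Let $Q_t(u)>0$ be the probability that a noisy copy of $u$ lies in $A_t$. Apply reverse hypercontractivity with $p=\eta/2$ and $q=-\eta/2$. Its hypothesis holds because $(1+\eta/2)(1-\eta)\le1-\eta/2$. Letting $F$ decrease to the indicator of $A_t$ and using (2), we get

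$$\mathbb E\bigl[Q_t(U)^{-\eta/2}\bigr]\le\frac1{\nu^K(A_t)}\le2^s .$$

By Markov's inequality,

$$\Pr[Q_t(U)<\theta]\le2^s\theta^{\eta/2}=\frac1{8R}.$$

**Step 4: Conclusion.** Let $G$ be the event that $X$ has more than $\rho K$ ones, and that $D_t\le\beta+2\eta$ and $Q_t(U)\ge\theta$ for every $t\le R$. By Steps 1–3,

$$\nu^K(G)\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .$$

Part 1 of the lemma holds on $G$. For part 2, fix $u\in G$ and $t\le R$, and draw a noisy copy $u'$. Arms of level $0$ or $1$ display the bit $0$ under both $u$ and $u'$. Thus $d_{w^t}(z(u,w^t),z(u',w^t))$ is at most the total weight $W$ of the resampled arms of level at least $2$.

The mean of $W$ is at most $\eta$, and each of these arms has weight below $1/T_1$. Hence

$$\Pr[W>2\eta]\le e^{-2\eta^2T_1}\le\theta/2 .$$

With probability at least $\theta-\theta/2$, we therefore have both $u'\in A_t$ and $W\le2\eta$. In that case the triangle inequality gives

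$$d_{w^t}(x,z(u',w^t))\le\beta+2\eta+2\eta=\alpha .\qquad∎$$

## Appendix B: Proof of Lemma 2

*Proof.* Let $v=v_p(B)$. By (4), some part $B_0$ has more than $p|B_0|$ arms of mean at least $v$. More than $(p-\alpha)|B_0|$ of these are uncorrupted, so the score of $B_0$ is at least $v-\gamma$.

The selected part $B'$ therefore has more than $(p-\alpha)|B'|$ reports of at least $v-\gamma$. More than $(p-2\alpha)|B'|$ of these reports are honest, and they belong to arms of mean at least $v-2\gamma$. Since $v$ is itself a mean and $2\gamma<\Delta$, these arms have mean at least $v$. ∎

## Appendix C: Proof of Lemma 3

*Proof.* Let $v=v_\alpha(B)$. We combine the following routine with a binary search over its threshold.

**Algorithm 2: Filter**

**Input:** An interval $B$ and a threshold $\tau$.
**Output:** An arm with an honest report, or nothing.

1) Set $S=B$.
2) While $|S|>2/(1-2\alpha)$:
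   a) Run a uniform stage on $S$, and let $P$ be the set of arms whose report is at least $\tau$.
   b) Replace $S$ by the first $\min\{|P|,\,2\lfloor\alpha|S|\rfloor+1\}$ arms of $P$.
3) Sample each arm of $S$ alone, and return the one with the highest report. Return nothing if $S$ is empty.

Each pass through step 2 multiplies $|S|$ by at most $\alpha+1/2<1$. The routine therefore takes $O(\log(2|B|))$ stages. It stores $S$ in $|B|$ bits.

Call $\tau$ *clean* if no mean lies in $[\tau-\gamma,\tau+\gamma]$. We claim that if $\tau\le v$ is clean, the routine returns an arm of mean at least $\tau$. Call such arms good and the others bad. Since $\tau$ is clean, an honest report is at least $\tau$ exactly when its arm is good.

We show that more than $\alpha|S|$ arms of $S$ are always good. This holds initially because $\tau\le v$. In one pass, let $f=\lfloor\alpha|S|\rfloor$, and suppose that $e$ good arms are corrupted. Then $P$ contains at least $f+1-e$ good arms and at most $f-e$ bad arms. Good arms thus form a strict majority of $P$. They also form a strict majority of any $2f+1$ arms of $P$. Since $\alpha<1/2$, the invariant is preserved. Step 3 then returns a good arm, which proves the claim.

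To *test* a threshold $\tau$, run Algorithm 2 at both $\tau$ and $\tau-3\gamma$. The test *passes* if one run returns an arm with report at least $\tau-4\gamma$. That arm has mean at least $\tau-5\gamma$.

At least one of the two thresholds is clean, since otherwise two distinct means would differ by at most $5\gamma<\Delta$. By the claim, the test passes whenever $\tau\le v$.

Now run a binary search over multiples of $\gamma$. Maintain a lower endpoint at which the test passed, together with the arm it found, and an upper endpoint greater than $v$. Initially these are $0$, where the test passes, and the least multiple of $\gamma$ above $1$. A passed test raises the lower endpoint. A failed test shows that its threshold exceeds $v$, and lowers the upper endpoint.

After $O(\log(1/\Delta))$ tests the endpoints differ by $\gamma$. The stored arm then has mean greater than $v-6\gamma$. Since $v$ is a mean and $6\gamma<\Delta$, that arm has mean at least $v$.

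Finally, $|B|\le K\le1/(2\Delta)$, so the procedure takes $O(\log^2(1/\Delta))$ stages. Apart from $S$, it stores a constant number of indices, thresholds and reports. ∎
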